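# Learning Island Wrappers without a Bound on the Number of Anchors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grieser, Jantke, Lange, and Thomas proved that island wrappers are learnable from marked text if every anchor language has at most $k$ elements, where $k$ is known to the learner. We show that this bound is needed only for degenerate wrappers, in which some field admits just a bounded number of values of each length. For all other wrappers with finite anchor languages, neither the bound nor the marks are needed. If every match of a tuple is marked, then a single learner identifies all wrappers with finite anchor languages. With one marked match per tuple, this is impossible. We also prove learnability without marks when the anchor languages come from any indexed class of finite elasticity. This covers the possibly infinite languages defined by length-bounded elementary formal systems with a bounded number of rules.

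## 1 Motivation

A wrapper extracts tuples of strings from documents. It recognizes the relevant strings by their surroundings, such as tags, punctuation, or keywords. In wrapper induction, a user supplies some of the desired tuples, and a learning system has to discover which surroundings matter.

The user knows what should be extracted, but usually not how many different ways of formatting it occur in the source. A learnability result that requires this number in advance assumes knowledge about the very syntax that is to be discovered. Such a result also excludes tags with freely chosen attributes, which have infinitely many variants.

Bounds of this kind cannot be dropped routinely. When only positive examples are available, an ascending union of learnable classes need not be learnable (cf. [2]). The present paper examines how far the bound can be dropped for island wrappers.

## 2 Introduction

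Consider the following part of a price list.

```
<li><b>Desk lamp</b>, now EUR 24</li>
<li><i>Bookshelf</i>, sold at USD 80<br> ...
```

Figure 1.

A product name has a *left anchor* from {`<b>`, `<i>`} and a *right anchor* from {`</b>`, `</i>`}. A price has a left anchor from {`EUR`, `USD`} and a right anchor from {`</li>`, `<br>`}. These four anchor languages determine an *island wrapper*. The wrapper imposes two negative conditions as well. No extracted value may contain one of its own right anchors, and the text skipped between two fields may not contain a left anchor of the next field.

Grieser, Jantke, Lange, and Thomas [4] represented island wrappers by advanced elementary formal systems (AEFSs) and studied their identification in the limit. The class of all island wrappers is not learnable from marked text [4, Theorem 10]. Their main theorem states that, for each $k$, the class $\mathcal{AE}_{iw}^k$ of wrappers with at most $k$ words per anchor language is learnable [4, Theorem 11]. Later papers treat the decomposition of the learning task [5], learning by consistency queries [3], and the learnability of general AEFSs [6]. We know of no earlier result that removes the cardinality bound for positive data.

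We strengthen the main theorem of [4] in three ways.

- The anchor languages may come from any indexed class of finite elasticity, and no marks are needed (Theorem 2). In particular, "at most $k$ words" can be replaced by "defined by at most $k$ length-bounded rules without negation".
- If all matches are marked, the whole class $\mathcal{AE}_{iw}^{fin}=\bigcup_k\mathcal{AE}_{iw}^k$ is learnable (Theorem 3).
- Even without marks, one learner identifies $\mathcal{AE}_{iw}^k$ together with *all* non-degenerate members of $\mathcal{AE}_{iw}^{fin}$ (Theorem 4).

Non-degeneracy is a mild condition. It holds, for instance, if every string of digits is a possible value of every field, as for Figure 1. Theorems 2 and 4 apply in the model of [4], which marks one occurrence per tuple and document. In that model, the restriction on degenerate wrappers cannot simply be omitted (Theorem 1).

The general learning-theoretic tools are known ones: Gold's chain argument [2], Angluin's tell-tale sets [1], and Wright's finite elasticity [11, 8]. The splitting of a document into values and gaps comes from [4]. The new ingredients are Lemma 1, which controls the negative conditions, and Lemma 2, which gives tell-tales for the gaps.

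## 3 Island Wrappers and Their Examples

In this section, we fix the model and prove the two combinatorial lemmas.

### 3.1 Wrappers, Parses, and Views

Fix a finite alphabet $\Sigma$ and a number $n\ge1$ of fields. A *factor* is a contiguous subword, and $\varepsilon$ is the empty word. For $A\subseteq\Sigma^+$, let $A^{\le t}$ be the set of its words of length at most $t$, and let
$$N(A)=\Sigma^+\setminus\Sigma^*A\Sigma^*.$$
Non-empty factors of words in $N(A)$ belong to $N(A)$. For $A\neq\emptyset$, let $\mu(A)$ be the length of a shortest word in $A$. This is also the least length of a non-empty word outside $N(A)$.

The following definition spells out the semantics of the rules in [4, Figure 3].

**Definition 1** *A* wrapper *is a tuple $W=(L_1,R_1,\dots,L_n,R_n)$ of subsets of $\Sigma^+$, called its anchor languages. A* $W$-cut *of a document $D$ is a factorization into non-empty pieces*
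$$D=x_1\,l_1s_1r_1\,x_2\,l_2s_2r_2\cdots x_n\,l_ns_nr_n\,x_{n+1}$$
*such that $l_i\in L_i$, $s_i\in N(R_i)$, $r_i\in R_i$ for $1\le i\le n$, and $x_i\in N(L_i)$ for $2\le i\le n$. It yields the* example *$(s,D)$, where $s=(s_1,\dots,s_n)$. The set $V(W)$ of all such examples is the* view *of $W$.*

We write $V(W)^{\le t}$ for the examples with $|D|\le t$. To record positions, define the *gap languages*
$$G_0=\Sigma^+L_1,\qquad G_i=R_i\,N(L_{i+1})\,L_{i+1}\quad(1\le i<n),\qquad G_n=R_n\Sigma^+$$
and the set of *parses*
$$P(W)=G_0\times N(R_1)\times G_1\times\cdots\times N(R_n)\times G_n .$$
A parse $(w_0,s_1,w_1,\dots,s_n,w_n)$ yields the example $(s,w_0s_1w_1\cdots s_nw_n)$. These examples make up $V(W)$. Objects belonging to a second wrapper $W'$ carry a prime.

A wrapper is *productive* if $V(W)\ne\emptyset$. It is *finite* if all its anchor languages are finite, so $\mathcal{AE}_{iw}^{fin}$ is the class of finite wrappers. The *total length* of a finite language is the sum of the lengths of its words. The *size* of a finite wrapper is the largest total length of one of its anchor languages.

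A language is *slender* if the number of its words of any one length is bounded by a constant.

**Definition 2** *A wrapper $W$ is* degenerate *if, for some $i$, the language $\{s_i\mid (s,D)\in V(W)\}$ is slender.*

This language is $N(R_i)$ if $W$ is productive, and empty otherwise. Slenderness is decidable for context-free languages [9]. Hence degeneracy is decidable for finite wrappers.

### 3.2 Three Kinds of Text

A *text* for a set is an infinite sequence listing exactly its elements, possibly with repetitions and pauses. An *interpretation* $I$ assigns to each example $(s,D)$ one choice of successive, non-overlapping occurrences of $s_1,\dots,s_n$ in $D$. It is *correct* for $W$ if this choice gives a parse of $W$ for each example in $V(W)$.

**Definition 3** *An* unmarked text *for $W$ is a text for $V(W)$. A* marked text *for $W$ under $I$ is an unmarked text in which each $(s,D)$ is accompanied by $I(s,D)$. A* completely marked text *for $W$ is a text for $P(W)$.*

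Marked text is the notion of [4], up to the immaterial grouping of examples by documents.

A wrapper learner (WIM) is an algorithm that maps initial segments of a text to wrappers, given as AEFSs. It *learns* a class from a certain kind of text if, on every such text for any $W$ in the class, its outputs stabilize on a wrapper with view $V(W)$. Marks can be ignored. Therefore, learnability from unmarked text implies learnability from marked text under every interpretation, correct or not.

All our learners use Angluin's method [1]. Let $W_0,W_1,\dots$ be an effective enumeration of wrappers with uniformly decidable anchor languages, and let $X$ stand for $V$ or $P$. A *tell-tale* for $W_j$ is a finite set $T_j\subseteq X(W_j)$ such that no $h$ satisfies $T_j\subseteq X(W_h)\subsetneq X(W_j)$.

**Proposition 1 ([1])** *If tell-tales $T_j$ can be enumerated uniformly in $j$, then $\{W_j\mid j\in\mathbb N\}$ is learnable from texts for the sets $X(W_j)$.*

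*Proof.* Use the following learner.

> **WIM $M$:** On the first $t$ items of a text, with content $S$, search for the least $j\le t$ such that $S\subseteq X(W_j)$ and $S$ contains the part of $T_j$ enumerated in $t$ steps. Output $W_j$, or $W_0$ if there is no such $j$.

Let $j^*$ be the least index of the target set. For $j<j^*$, either $X(W_j)$ omits an element of the target, or it properly contains the target, which then omits an element of $T_j$. So $j$ is eventually rejected forever, whereas $j^*$ eventually passes the test forever. □

### 3.3 Controlling Negation

Adding a word to an anchor language creates new matches, but it may also destroy old ones. The next lemma shows that a destructive anchor reveals itself by creating a new example, provided the lengths of the shortest anchors stay the same.

Productive wrappers $W$ and $W'$ are *aligned* if $\mu(L_i)=\mu(L_i')$ and $\mu(R_i)=\mu(R_i')$ for all $i$. A $W$-cut is *minimal* if all $x_i$ and $s_i$ are letters and all $l_i$ and $r_i$ are shortest words of their anchor languages. Every productive wrapper has minimal cuts. Their common length $d(W)$ is the least length of a document in $V(W)$.

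Let $A$ be the anchor language at one of the $2n$ places of $W$, and let $u\in A$. A *probe* of $W$ for $u$ is a cut obtained from a minimal cut by putting $u$ at that place. Its length is at most $d(W)+|u|$.

**Lemma 1** *Let $W$ and $W'$ be aligned, let $A$ and $A'$ be their anchor languages at the same place, and let $u\in A'$. If a probe of $W'$ for $u$ yields an example in $V(W)$, then $u$ has a factor in $A$. In particular, $N(A)\subseteq N(A')$ if this happens for every $u\in A'$, as it does when $V(W')\subseteq V(W)$.*

*Proof.* Compare the probe with a $W$-cut of the same document. Apart from the place of $u$, each piece of the $W$-cut is at least as long as the corresponding piece of the probe. Thus its piece from $A$ begins no earlier than $u$ and ends no later than $u$. □

### 3.4 Tell-Tales for Gap Languages

In the next lemma, the competing languages $R'$ and $L'$ may have any cardinality.

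**Lemma 2** *Let $R,L,F\subseteq\Sigma^+$ be non-empty finite sets, each of total length at most $m$, and let $N=N(F)$. Let $R',L'\subseteq\Sigma^+$ be non-empty, with $\mu(R')\ge\mu(R)$ and $\mu(L')\ge\mu(L)$. If*
$$(RNL)^{\le 6m}\subseteq R'NL'\subseteq RNL,$$
*then $R'NL'=RNL$.*

*Proof.* Call a word *open* if it is a suffix of arbitrarily long words in $N$. We first observe:

(a) If $ty\in N$ and $|t|\ge m$, then $y$ is open.

Indeed, $N\cup\{\varepsilon\}$ is recognized from right to left by a deterministic automaton with a rejecting sink and at most $m$ other states, all accepting. Such a state records the longest prefix of the part already read that is a proper suffix of a word in $F$. A state repeats while $t$ is read, so a non-empty factor of $t$ can be pumped.

If $N$ is finite, then (a) with $y=\varepsilon$ shows that its words are shorter than $m$. In this case $RNL=(RNL)^{\le6m}$, and we are done. From now on, let $N$ be infinite.

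*Claim.* If $r\in R$, $y\in N$, and $|y|=2m$, then $ry\in R'N$.

Let $l_0$ be a shortest word in $L$. Since $|ryl_0|\le4m$, we have $ryl_0=r'y'l'$ with $r'\in R'$, $y'\in N$, and $l'\in L'$. As $|l'|\ge|l_0|$, there is a word $v$ with
$$l'=vl_0\qquad\text{and}\qquad ry=r'y'v.$$
It suffices to show $y'v\in N$. Suppose instead that $y'v$ contains an occurrence $f$ of a word from $F$.

Regard $f$ as an occurrence in $ry$. Since $y\in N$, it begins within $r$. Hence it ends within the first $2m-1$ letters and is followed by at least $m$ letters of $y$. Since $y'\in N$, it ends later than $y'$ does. Thus $|y'|<2m$.

Let $\hat r$ and $\hat l$ be longest words in $R$ and $L$, respectively. Then:

(b) If $uy'l'\in RNL$ for some word $u$, then $|u|<|\hat r|$.

To see this, factorize $uy'l'$ according to $RNL$. The occurrence $f$ in $y'l'$ is followed by at least $m$ letters, so it does not meet the $L$-part. It cannot lie inside the $N$-part. So it begins within the $R$-part, which is therefore longer than $u$.

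We apply (b) twice, using $R'NL'\subseteq RNL$. Taking $u\in R'$ shows that *every word in $R'$ is shorter than $\hat r$*. Taking $u=r't$, where $ty'\in N$, bounds $|t|$ and shows that *$y'$ is not open*.

Let $y_0$ be a shortest word in $N$ that is not open, and let $\hat y$ be a longest word in $N$ with suffix $y_0$. Then $|y_0|\le|y'|<2m$, and (a) gives $|\hat y|<3m$. Consequently $|\hat r\hat y\hat l|<5m$, and
$$\hat r\,\hat y\,\hat l=r''y''l''\qquad\text{for some }r''\in R',\ y''\in N,\ l''\in L'.$$
Since $|r''|<|\hat r|$, the factor $y''$ begins within $\hat r$. It must end before the last letter of $\hat y$. Otherwise, the last letter of $\hat r$ followed by $\hat y$ would belong to $N$, contrary to the choice of $\hat y$. Hence $l''=q\hat l$ for a non-empty suffix $q$ of $\hat r\hat y$.

There are arbitrarily long $z\in N$ such that $zq$ ends in $y_0$. If $y_0$ is a suffix of $q$, this holds because $N$ is infinite. Otherwise, $y_0=pq$ for some $p\in N$ shorter than $y_0$, and it holds because $p$ is open.

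For each such $z$, we have
$$r''zq\hat l=r''zl''\in R'NL'\subseteq RNL.$$
Deleting the first $|\hat r|$ and the last $|\hat l|$ letters of a long word in $RNL$ leaves a factor of its $N$-part. In this way we obtain arbitrarily long words in $N$ that end in $y_0$. But $y_0$ is not open. This contradiction proves the claim.

The hypotheses of the lemma are preserved when all words are reversed and the roles of $R,R'$ and $L,L'$ are exchanged. Thus we also have $yl\in NL'$ whenever $l\in L$, $y\in N$, and $|y|=2m$.

Finally, let $w=ryl$ with $r\in R$, $y\in N$, $l\in L$, and $|w|>6m$. Write $y=y_1y_2y_3$ with $|y_1|=|y_3|=2m$. By the claim and its mirror image, $ry_1=r'z_1$ and $y_3l=z_3l'$ for some $r'\in R'$, $l'\in L'$, and $z_1,z_3\in N$. So
$$w=r'\,(z_1y_2z_3)\,l'.$$
An occurrence of a word from $F$ in the middle part cannot lie inside $y$. If it begins within $r$, it lies inside $z_1$. If it ends within $l$, it lies inside $z_3$. Both are impossible. Therefore $z_1y_2z_3\in N$ and $w\in R'NL'$. □

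## 4 Learning Island Wrappers

We begin with a negative result that delimits what can be achieved, and then prove the three positive results.

### 4.1 A Limitation of Marked Text

The non-learnability proof in [4] uses an infinite anchor language. When only one match per example is marked, finite anchor languages already suffice.

**Theorem 1** *For $\Sigma=\{a,b,c\}$ and $n=2$, the class $\mathcal{AE}_{iw}^{fin}$ is not learnable from marked text, even if only correct interpretations are admitted.*

*Proof.* Define $W$ by
$$L_1=\{c\},\quad R_1=\{c,cb,cb^2,cb^3\},\quad L_2=\{c,ab,ba,bb\},\quad R_2=\{a,c,bb\}.$$
For $j\ge0$, let $A_j=\{\varepsilon,a,\dots,a^j\}$. Obtain $W_j$ from $W$ by replacing $R_1$ with $\{c,cb,cb^2\}$ and $L_2$ with $A_jL_2$.

In all these wrappers, the first field has the values $\{a,b\}^+$, the second field has the single value $b$, and the skipped text ranges over $a^+\cup\{b\}$. Their sets of parses differ only in the middle gap language. For $W$ and $W_j$, respectively, it equals
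$$H=\bigl(c\{\varepsilon,b,b^2,b^3\}a^+\ \cup\ c\{b,b^2,b^3,b^4\}\bigr)L_2,$$
$$H_j=\bigl(c\{\varepsilon,b,b^2\}a^+\ \cup\ c\{b,b^2,b^3\}A_j\bigr)L_2 .$$
Thus $P(W_0)\subseteq P(W_1)\subseteq\dots\subseteq P(W)$ and $H=\bigcup_jH_j\cup cb^4L_2$.

A parse $(w_0,s_1,cb^4l,b,w_2)$ of $W$ with $l\in L_2$ yields the same example as
$$(w_0,s_1,cb^3,b,lbw_2)\ \text{ if } l\ne ba,\qquad (w_0,s_1,cb^4,b,abw_2)\ \text{ if } l=ba.$$
These are parses of $W_0$. Hence $V(W)=\bigcup_jV(W_j)$.

Next, let $s=(a,b)$ and $D=ac\cdot a\cdot cb^3a^{j+1}c\cdot b\cdot aa$. Then $(s,D)\in V(W)$. The factor $cac$ occurs only once in $D$. So, in a $W_j$-parse of this example, the middle gap would begin at the second $c$. Being followed by $b$, it would be one of $c$, $cb$, $cb^2$, and $cb^3a^{j+1}c$. None of these lies in $H_j$. Hence $V(W_j)\neq V(W)$ for every $j$.

For $(s,D)\in V(W)$, take the least $j$ with $(s,D)\in V(W_j)$, and let $I(s,D)$ be the positions in a fixed $W_j$-parse of this example. Then $I$ is correct for $W$ and for all $W_j$.

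Now Gold's argument [2] applies. Suppose that a WIM learns all these wrappers under $I$. Fix an enumeration of $V(W)$ and build a marked text in stages. At stage $j$, append those of the first $j$ examples that lie in $V(W_j)$. Then continue with a marked text for $W_j$ until the WIM outputs a wrapper with view $V(W_j)$. Each stage ends, since all earlier data belong to $W_j$. The result is a marked text for $W$ on which the WIM errs infinitely often. □

### 4.2 Infinite Anchor Languages

A class $\mathcal C$ has *finite elasticity* (cf. [11, 8]) if there are no words $u_0,u_1,\dots$ and languages $C_1,C_2,\ldots\in\mathcal C$ such that $\{u_0,\dots,u_{j-1}\}\subseteq C_j$ and $u_j\notin C_j$ for all $j\ge1$. We call $\mathcal C$ *indexed* if it is given by an effective list of AEFSs for which membership is uniformly decidable.

Finite elasticity is preserved by union, intersection, and concatenation of languages, but not by complementation [7]. It does not pass from anchor languages to views either. For $n=1$, $L_1=\{b\}$, and $R_1=\{b,a^{j+1}\}$, the example $(a^i,bba^ibb)$ belongs to the view exactly if $1\le i\le j$. So the next theorem does not follow from these closure properties.

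**Theorem 2** *Let $\mathcal C$ be an indexed class of finite elasticity. Then the class of wrappers with all anchor languages in $\mathcal C$ has uniformly enumerable tell-tales with respect to views. Hence it is learnable from unmarked text.*

*Proof.* Fix a wrapper $W$ in the class. Call a number $b$ *refuted* if there are a wrapper $W'$ in the class and a number $t$ such that
$$V(W')^{\le b}=V(W)^{\le b},\qquad V(W')^{\le2t}\subseteq V(W),\qquad V(W)^{\le t}\not\subseteq V(W').\tag{1}$$
This property is semi-decidable, uniformly in $W$ and $b$.

We show that some $b$ is not refuted. Suppose otherwise, and choose witnesses $(W_b,t_b)$ for all $b$. Note that $W$ is then productive. By diagonal selection, there is an infinite set $B$ of indices along which all $2n$ anchor languages converge pointwise. That is, at each place there is a language $A_\infty$ such that, for every word $u$, the equivalence $u\in A_b\Leftrightarrow u\in A_\infty$ holds for almost all $b\in B$. Let $W_\infty$ be the wrapper formed by the limits, which need not lie in $\mathcal C$.

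Membership of $(s,D)$ in a view depends only on the anchors of length at most $|D|$. So the first condition in (1) gives $V(W_\infty)=V(W)$. Moreover, for almost all $b\in B$, the wrapper $W_b$ is productive and aligned with $W_\infty$.

At each place, $A_\infty\subseteq A_b$ for almost all $b\in B$. If not, start with any $u_0\in A_\infty$. Given $u_0,\dots,u_{j-1}\in A_\infty$, choose $b\in B$ such that $A_b$ contains these words but omits some $u_j\in A_\infty$. Continuing forever contradicts finite elasticity.

Fix $b\in B$ large enough for all these statements, and put $t=t_b$. Choose $(s,D)\in V(W)^{\le t}\setminus V(W_b)$ and a $W_\infty$-cut yielding this example. All anchors of the cut are anchors of $W_b$. Hence the cut violates a negative condition of $W_b$: for some place, a piece $y\in N(A_\infty)$ has a factor $u\in A_b$.

Now $|u|\le t$ and $d(W_b)=d(W_\infty)\le|D|\le t$. So a probe of $W_b$ for $u$ has length at most $2t$. By (1), its example lies in $V(W)=V(W_\infty)$. By Lemma 1, $u$ has a factor in $A_\infty$. This contradicts $y\in N(A_\infty)$.

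To enumerate a tell-tale, start with $b=0$. List $V(W)^{\le b}$ and search for a refutation of $b$. If one is found, repeat with $b+1$. Altogether, this lists the finite set $T=V(W)^{\le b}$, where $b$ is the least number that is not refuted. A wrapper $W'$ in the class with $T\subseteq V(W')\subsetneq V(W)$ would satisfy (1) for this $b$ and all large $t$. Thus $T$ is a tell-tale, and Proposition 1 applies. □

The languages with at most $k$ words have finite elasticity, since the language $C_j$ in the definition has at least $j$ elements. So Theorem 2 includes [4, Theorem 11]. More generally, Shinohara [10] proved finite elasticity for the indexed class of languages defined by length-bounded elementary formal systems, without negation, that have at most $k$ rules.

**Corollary 1** *For every $k$, the wrappers whose anchor languages are each defined by a length-bounded elementary formal system with at most $k$ rules are learnable from unmarked text.*

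### 4.3 Finite Anchor Languages of Any Cardinality

The class of all finite languages does not have finite elasticity. Nor is it possible to learn each gap language separately, as is done in [4]. Over $\{a,b\}$, the gap language $a\,N(\{ab\})\,ab$ is the union of the strictly ascending chain of gap languages
$$\{aa,ab,ab^2,\dots,ab^j\}\,N(\{b\})\,b\qquad(j\ge1).$$
The extracted values remove this ambiguity, because they reveal the lengths of the shortest right anchors.

For a productive finite wrapper $W$ of size $m$, let $T(W)$ be the set of its parses in which every component has length at most $6m$. This finite set is computable from $W$.

**Lemma 3** *Let $W$ be productive and finite, and let $W'$ be any wrapper. If $T(W)\subseteq P(W')\subseteq P(W)$, then $P(W')=P(W)$.*

*Proof.* Each of the $2n+1$ languages in the product $P(W)$ contains a word of length at most $2m+1$. So $W'$ is productive, and corresponding languages $Y,Y'$ of the two products satisfy
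$$Y^{\le6m}\subseteq Y'\subseteq Y.\tag{2}$$

Taking $Y=N(R_i)$ gives $\mu(R_i')=\mu(R_i)$, since $\mu(R_i)\le m$. Taking $Y=G_i$ gives $\mu(G_i')=\mu(G_i)$. We have
$$\mu(G_0)=1+\mu(L_1),\qquad \mu(G_i)=\mu(R_i)+1+\mu(L_{i+1})\quad(1\le i<n),$$
and likewise for $W'$. Hence the wrappers are aligned.

Every probe of $W'$ yields an example of $W$. Conversely, every probe of $W$ gives a parse in $T(W)$, and thus an example of $W'$. Applying Lemma 1 in both directions, we get $N(L_i')=N(L_i)$ and $N(R_i')=N(R_i)$ for all $i$.

For $1\le i<n$, (2) and Lemma 2, with $R=R_i$ and $L=F=L_{i+1}$, now give $G_i'=G_i$. Finally, (2) implies $\Sigma L_1\subseteq\Sigma^+L_1'$. Hence $\Sigma^+L_1\subseteq\Sigma^+L_1'$, and so $G_0'=G_0$. Symmetrically, $G_n'=G_n$. □

**Theorem 3** *The class $\mathcal{AE}_{iw}^{fin}$ is learnable from completely marked text.*

*Proof.* Enumerate all finite wrappers. Take $T(W)$ as the tell-tale if $W$ is productive, and $\emptyset$ otherwise. By Lemma 3, Proposition 1 applies with $X=P$. □

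It remains to dispense with the marks. For non-degenerate wrappers, suitable values determine their own positions in a document.

**Theorem 4** *For every $k\ge1$, the class*
$$\mathcal{AE}_{iw}^k\ \cup\ \{W\in\mathcal{AE}_{iw}^{fin}\mid W\text{ is non-degenerate}\}$$
*is learnable from unmarked text, and hence from marked text under every interpretation.*

*Proof.* Since degeneracy is decidable, the class can be enumerated effectively. By Proposition 1, it suffices to enumerate a tell-tale for the view of each member $W$, and we may distinguish two cases.

Suppose that $W$ is degenerate. Then every $W'$ with $V(W')\subseteq V(W)$ is degenerate, too. If such a $W'$ belongs to our class, it lies in $\mathcal{AE}_{iw}^k$, as does $W$. So the tell-tale that Theorem 2 provides for $W$ within $\mathcal{AE}_{iw}^k$ suffices.

Now let $W$ be non-degenerate, of size $m$. A number $\delta\ge1$ is a *period* of a word if any two of its letters at distance $\delta$ agree. In particular, every $\delta$ at least as large as the length of the word is a period. Call a word *$t$-rigid* if it has no period $\delta\le t$. At most $\sum_{\delta=1}^t|\Sigma|^\delta$ words of any given length fail to be $t$-rigid. Since $N(R_i)$ is not slender, it contains $t$-rigid words for every $t$. We use the following uniqueness property.

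(U) If $s_1,\dots,s_n$ are $t$-rigid, $\sum_j|w_j|\le t$, and $w_0s_1w_1\cdots s_nw_n=u_0s_1u_1\cdots s_nu_n$, then $u_j=w_j$ for all $j$.

Indeed, $\sum_j|u_j|=\sum_j|w_j|\le t$. So the two starting positions of $s_i$ differ by at most $t$, and a non-zero difference would be a period of $s_i$.

Put $t_0=6m(n+1)$ and find, by search, $t_0$-rigid words $s_i^*\in N(R_i)$. Let $T^*$ consist of the two examples
$$(s,\ w_0s_1w_1\cdots s_nw_n)\qquad\text{and}\qquad(s^*,\ w_0s_1^*w_1\cdots s_n^*w_n)$$
for each $(w_0,s_1,w_1,\dots,s_n,w_n)\in T(W)$. This is a finite subset of $V(W)$, computable from $W$.

Let $W'$ be any wrapper with $T^*\subseteq V(W')\subseteq V(W)$. We show $P(W')=P(W)$ in three steps.

*Step 1: $W$ and $W'$ are aligned.* Both wrappers are productive. Looking at the values in the $i$-th field, we get
$$N(R_i)^{\le6m}\subseteq N(R_i')\subseteq N(R_i).\tag{3}$$
Hence $\mu(R_i')=\mu(R_i)$. Moreover, $N(R_i)$ contains two different letters, since it is not slender and is closed under non-empty factors.

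For a tuple $s$ of letters $s_i\in N(R_i)$, let $K(s)$ be the set of shortest documents $D$ with $(s,D)\in V(W)$. These are the documents of the minimal $W$-cuts with values $s$. All the corresponding examples lie in $T^*$. Therefore $K(s)$ is also the set of shortest documents for $s$ under $W'$, that is, the set of documents of the minimal $W'$-cuts with values $s$.

For each position, consider the set of letters that occur there in the documents of $K(s)$. If $s_i$ is replaced by another letter of $N(R_i)$, this set changes at exactly one position, namely
$$p_i=\sum_{j\le i}\bigl(\mu(L_j)+2\bigr)+\sum_{j<i}\mu(R_j).$$
The same holds for $W'$, so $p_i'=p_i$ for all $i$. By induction on $i$, we obtain $\mu(L_i')=\mu(L_i)$.

*Step 2: $P(W')\subseteq P(W)$.* By Step 1, Lemma 1, and (3), we have $N(R_i')=N(R_i)$ for all $i$. Take any $w_j\in G_j'$ for $0\le j\le n$, and put $t=\sum_j|w_j|$. Choose $t$-rigid words $s_i\in N(R_i')$. The resulting example lies in $V(W')\subseteq V(W)$. By (U), its $W$-parse has the gaps $w_0,\dots,w_n$. Thus $w_j\in G_j$ for all $j$.

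*Step 3: $T(W)\subseteq P(W')$.* Let $(w_0,s_1,w_1,\dots,s_n,w_n)\in T(W)$. The example with these gaps and the values $s^*$ lies in $T^*\subseteq V(W')$. By (U), $w_j\in G_j'$ for all $j$. Also, $s_i\in N(R_i)=N(R_i')$ for all $i$.

Lemma 3 now gives $P(W')=P(W)$, and hence $V(W')=V(W)$. So $T^*$ is a tell-tale. □

The proof also shows that the view of a non-degenerate finite wrapper determines $G_0$, and hence the shortest words of $L_1$. If there are more than $k$ such words, no member of $\mathcal{AE}_{iw}^k$ has that view. So Theorem 4 enlarges the class of learnable views, and not just the class of their descriptions.

## 5 Conclusions

For finite island wrappers, a known bound on the number of anchors is needed only if the wrapper may be degenerate and some matches may remain unmarked. Excluding either possibility makes the bound unnecessary (Theorems 3 and 4), while admitting both can make learning impossible (Theorem 1). Where a bound is available, it may count length-bounded rules instead of words, and the user need not mark positions (Corollary 1).

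Two questions remain open. First, our learners work by enumeration and their tell-tales may be exponentially large, so we make no claim about efficiency. It would be useful to know when polynomial time and data suffice. Second, the counterexample in Theorem 1 has a field with a single possible value. We do not know whether non-degeneracy in Theorem 4 can be weakened to the requirement that every field has infinitely many values.
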